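# Rank-Deficient Online Instrumental Variable Regression with Applications to Stable Linear System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable regression (IVR) learns a dynamical system from windows of past and future observations. Online IVR (OIVR) was designed to reproduce its answer on a data stream, and it is known to do so when the first stage has full rank. That condition fails whenever a window holds more numbers than the system has states. The learned model then has $q$ spurious poles, and we ask where each algorithm puts them. We prove that OIVR with least-squares learners converges almost surely to an explicit operator whose rank is the true order. Every spurious pole tends to zero, without truncation or regularization, so the model is eventually stable. Batch IVR behaves very differently. For scalar observations and unlimited data, it has $q/2$ unstable poles on average, and its probability of being stable is $e^{-\Theta(q)}$.

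## Introduction

Instrumental variables remove the bias caused by noisy regressors, which makes them a standard tool for fitting dynamical systems (Söderström and Stoica 2002). Hefny, Downey, and Gordon (2015) reduced the learning of predictive state models to two-stage IVR. Venkatraman et al. (2016) replaced each stage by an online learner and proved that the resulting algorithm, OIVR, approaches the batch solution on i.i.d. data. Later work gave regret bounds and rates for related algorithms (Della Vecchia and Basu 2023; Chen et al. 2024). These online results recover the parameter only when it is identified, that is, when the first-stage matrix has full row rank.

We study the opposite case, which arises whenever a user who does not know the order of a linear system chooses a generous window. The learned transition matrix then has more eigenvalues than the system. Since the model is applied recursively, it matters whether the extra ones lie inside the unit circle.

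The usual remedies are a tuned ridge penalty (Hefny, Downey, and Gordon 2015), a minimum-norm solution (Kumaresan 1983), or a stability constraint (Siddiqi, Boots, and Gordon 2007). Without them, the unidentified coefficients of batch IVR are known to have a random limit (Phillips 1989). Related work on Padé approximants of noise studies how poles and zeros cluster near the unit circle (Barone 2005; Bessis and Perotti 2009; Dostoglou and Valettas 2024). To our knowledge, neither the probability of stability nor the limit of the online algorithm has been determined.

We determine the online limit exactly, for dependent data and a first stage of any rank. OIVR never revises its old first-stage predictions, and their accumulated errors act as a penalty that selects a solution of minimal rank. We then prove exponential upper and lower bounds on the probability that batch IVR is stable. On the same trajectory, the online model is stable from some time onward, while the batch model is unstable infinitely often.

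## Instrumental Variable Regression with a Rank-Deficient First Stage

Let $(z_t,x_t,y_t)$ be a stationary sequence of instruments, regressors and targets, with $\Sigma=\mathbf E[zz^\top]\succ0$. Define the population regressions and their residuals:
$$M^*=\mathbf E[xz^\top]\Sigma^{-1},\quad N^*=\mathbf E[yz^\top]\Sigma^{-1},\quad u_t=x_t-M^*z_t,\quad v_t=y_t-N^*z_t .$$
We assume that the instruments are valid, meaning that
$$AM^*=N^* \tag{1}$$
has a solution. Let $P$ be the orthogonal projector onto $\operatorname{range}M^*$ and let $Q=I-P$. Equation 1 determines $AP$ and leaves $AQ$ free. All its solutions have the same population loss, so convergence of the loss cannot tell us which one is learned.

We handle dependence with Theorem 4 of Kuelbs and Philipp (1980). Consider a centered stationary vector sequence with a finite moment of order above 2 and geometrically decaying strong mixing coefficients. On a suitable probability space, its partial sums are almost surely within $O(t^{1/2-\gamma})$ of a Brownian motion with the same long-run covariance, for some $\gamma\in(0,1/2)$. We need only this conclusion, together with a nondegeneracy condition.

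**Assumption A.** There are a joint Brownian motion $(U,V,W)$, possibly with singular covariance, and $\gamma\in(0,1/2)$ such that, almost surely,
$$\sum_{j\le t}\big(u_jz_j^\top\Sigma^{-1},\ v_jz_j^\top,\ z_jz_j^\top-\Sigma\big)=(U,V,W)(t)+O(t^{1/2-\gamma}).$$
The matrix $\Omega=\mathbf E[U(1)\Sigma U(1)^\top]$ satisfies $\alpha^\top\Omega\alpha>0$ for all nonzero $\alpha\in\operatorname{range}Q$.

Under this assumption there is a unique matrix
$$A_\infty=\arg\min\{\operatorname{tr}(A\Omega A^\top):AM^*=N^*\}. \tag{2}$$
Its first-order condition is $A_\infty\Omega Q=0$. Since $Q\Omega Q$ is invertible on $\operatorname{range}Q$, the ranges of $M^*$ and $\Omega Q$ are complementary subspaces. Hence
$$\operatorname{range}A_\infty=\operatorname{range}N^*, \tag{3}$$
and $A_\infty$ has the smallest rank of any solution of Eqn. 1.

## Online Instrumental Variable Regression with Least-Squares Learners

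Algorithm 1 is the procedure of Venkatraman et al. (2016) with Follow The Regularized Leader in both stages. The fixed parameter $\eta$ may be zero, and it does not affect the limit.

**Algorithm 1** (OIVR with least-squares learners). Fix $\eta\ge0$. For $t=1,2,\dots$:

1. $M_t\leftarrow(\sum_{j\le t}x_jz_j^\top)(\eta I+\sum_{j\le t}z_jz_j^\top)^\dagger$
2. $\bar M_t\leftarrow\frac1t\sum_{j\le t}M_j$ and $\hat x_t\leftarrow\bar M_tz_t$
3. $A_t\leftarrow(\sum_{j\le t}y_j\hat x_j^\top)(\eta I+\sum_{j\le t}\hat x_j\hat x_j^\top)^\dagger$
4. $\bar A_t\leftarrow\frac1t\sum_{j\le t}A_j$

### Convergence Analysis of Online IVR

We begin with a lemma on the first-stage errors $E_t=\bar M_t-M^*$. Complete proofs of all statements follow the references.

**Lemma 1.** *Under Assumption A, the sums $\sum_{t\le T}v_tz_t^\top$ and $\sum_{t\le T}E_tz_tz_t^\top$ are $O_P(\sqrt T)$, and almost surely $O(\sqrt{T\log\log T})$. Moreover,*
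$$\sum_{t\le T}E_tz_tz_t^\top E_t^\top=2\Omega\log T+R_T,\qquad \sum_{t\le T}v_tz_t^\top E_t^\top=R_T', \tag{4}$$
*where $R_T$ and $R'_T$ are $O_P(\sqrt{\log T})$, and almost surely $o(\log T)$.*

Logarithmic growth of accumulated least-squares errors is classical (Wei 1987). Our proof uses the logarithmic clock of the almost sure central limit theorem (Brosamler 1988; Lacey and Philipp 1990). The second identity comes from an exact cancellation produced by the averaging in step 2, and it holds however strongly $u$ and $v$ are correlated.

**Theorem 2.** *Under Assumption A, $A_T\to A_\infty$ and $\bar A_T\to A_\infty$ almost surely. In addition,*
$$(A_T-A_\infty)P=O_P(T^{-1/2}),\qquad (A_T-A_\infty)Q=O_P\big((\log T)^{-1/2}\big).$$

*Proof sketch.* The second stage regresses on $M^*z_t+E_tz_t$. By Eqn. 4, the errors add the penalty $2\log T\cdot\operatorname{tr}(A\Omega A^\top)$ to its objective and have negligible correlation with the target noise. This penalty is too weak to bias the identified directions, but it dominates the noise in the others.

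Split-sample IV also shrinks toward zero (Angrist and Krueger 1995), but it uses a single first-stage error. OIVR averages over order $\log T$ nearly independent errors, which makes its limit deterministic.

## Dynamical Systems as Rank-Deficient Instrumental Variable Models

Consider the stationary system
$$s_{t+1}=Fs_t+w_t,\qquad o_t=Hs_t+\varepsilon_t,$$
with $s_t\in\mathbb R^m$ and $o_t\in\mathbb R^n$. Here $w$ and $\varepsilon$ are independent centered Gaussian white noises, and $\operatorname{Cov}(\varepsilon_t)\succ0$. The matrix $F$ is *stable*: its eigenvalues, the true poles, lie in the open unit disc. The process $o$ is a stable Gaussian ARMA process with nonsingular innovations, so it is geometrically mixing (Mokkadem 1988).

Put $K=\mathbf E[s_{t+1}o_t^\top]$. Let $\mathcal O_k$ stack $H,HF,\dots,HF^{k-1}$, and let $\mathcal C_k=[K,FK,\dots,F^{k-1}K]$. We assume that the system is minimal, so both matrices have rank $m$ when $k\ge m$.

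Fix a window length $k\ge\max(m,1)$. As in Venkatraman et al. (2016), take
$$x_t=o_{t:t+k-1},\qquad y_t=o_{t:t+k},\qquad z_t=(o_{t-1},\dots,o_{t-k}).$$
Then $\mathbf E[xz^\top]=\mathcal O_k\mathcal C_k$ has rank $m$, and Eqn. 1 becomes $A\mathcal O_k=\mathcal O_{k+1}$, which is solvable.

The model predicts by iterating $\Phi(A)$, the matrix $A$ with its first $n$ rows deleted. Every solution of Eqn. 1 satisfies $\Phi(A)\mathcal O_k=\mathcal O_kF$. Its eigenvalues are therefore the true poles together with
$$q=kn-m$$
*spurious poles*, those of the map induced on $\mathbb R^{kn}/\operatorname{range}\mathcal O_k$. Filtering with the true Kalman gain does not move the spurious poles, because the columns of that gain lie in $\operatorname{range}\mathcal O_k$.

Both algorithms are driven by the following noise.

**Lemma 3.** *Let $p_t=\alpha^\top x_t$ with $\alpha^\top\mathcal O_k=0$, and let $p'_t=\beta^\top z_t$. Denote their spectral densities by $\varphi_p$ and $\varphi_{p'}$. Then the sums $T^{-1/2}\sum_{t\le T}p_{t+j}p'_t$, $j\ge0$, converge jointly in law to a centered stationary Gaussian sequence with spectral density $\varphi_p\varphi_{p'}$.*

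### Online Learning of Stable Models

**Corollary 4.** *For every such system and window, $A_T$ and $\bar A_T$ converge almost surely to a matrix $A_\infty$ of rank $m$, and*
$$\det(\zeta I-\Phi(A_\infty))=\zeta^q\det(\zeta I-F).$$
*In particular, almost surely, $\Phi(A_T)$ and $\Phi(\bar A_T)$ are stable for all large $T$. Each simple nonzero true pole is within $O_P(T^{-1/2})$ of an eigenvalue of $\Phi(A_T)$.*

### Batch Learning of Unstable Models

Since $x$ and $z$ have the same dimension, batch IVR returns the transition matrix
$$\hat\Phi_T=\Big(\sum_{t\le T}x_{t+1}z_t^\top\Big)\Big(\sum_{t\le T}x_tz_t^\top\Big)^{-1}.$$
Classical recursive IVR, exactly initialized, computes the same matrix.

Its spurious poles are described by a random polynomial. Given $\xi_0,\dots,\xi_{2q-1}$, let $b(\zeta)=\sum_{i\le q}b_i\zeta^i$ be the monic solution of
$$\sum_{i=0}^q b_i\xi_{i+j}=0,\qquad 0\le j<q. \tag{5}$$
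This is the denominator of the diagonal Padé approximant of $\sum_j\xi_j\zeta^{-j-1}$. Call $b$ stable if all its roots lie in the open unit disc, and let $\pi_q$ be the probability of this event.

**Theorem 5.** *Let $\xi$ be a real centered stationary Gaussian sequence with spectral density $1/\kappa\le f\le\kappa$. Then $b$ has a density, and its expected number of roots outside the unit circle is $q/2$. There are $c,C>0$, depending only on $\kappa$, such that for all $q\ge1$,*
$$e^{-Cq}\le\pi_q\le\mathbf P\big(\text{all roots of } b \text{ have modulus}\le1+c/q\big)\le e^{-cq}.$$

*Proof sketch.* A stable real polynomial has at least $2^{q/2}$ images under reflection of its roots in the unit circle. We express their densities through one Gaussian process. Outside an exponentially unlikely event, their combined weight is exponentially larger than that of the stable polynomial. For the lower bound, we integrate the density near $\zeta^q-1/2$.

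**Theorem 6.** *Let $n=1$ and $q=k-m\ge1$. Let $a$ be the characteristic polynomial of $F$ and $\varphi$ the spectral density of $o$. As $T\to\infty$, the characteristic polynomial of $\hat\Phi_T$ converges in law to $ab$, where $b$ is as in Theorem 5 with $f=|a|^4\varphi^2$. Consequently:*

1. *The expected number of poles outside the unit circle tends to $q/2$.*
2. *$\mathbf P(\hat\Phi_T\text{ is stable})\to\pi_q\in[e^{-Cq},e^{-cq}]$, where $c,C$ depend on the system but not on the window.*
3. *Almost surely, $\frac1{\log N}\sum_{T\le N}\frac1T\mathbf 1\{\hat\Phi_T\text{ is stable}\}\to\pi_q$.*

## Examples

We give three cases that can be computed in closed form.

**Irrelevant Instrument.** Let $z_t,x_t$ be independent i.i.d. standard normals and let $y_t=x_t$. Batch IVR returns exactly $1$, while OIVR converges to $0$. Here $U=V$ is a standard Brownian motion. With $G$ as in the proof of Lemma 1, integration by parts gives $R'_T=\int_1^TG\,dU+O_P(1)$. This martingale has quadratic variation $(2+o(1))\log T$, so $\sqrt{\log T}\,A_T\Rightarrow\mathcal N(0,1/2)$. The logarithmic rate in Theorem 2 therefore cannot be improved.

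**Homoskedastic Data.** For i.i.d. data with $\mathbf E[uu^\top\mid z]$ constant, $\Omega$ is proportional to $\mathbf E[uu^\top]$. Then $A_\infty$ is the solution of Eqn. 1 that minimizes $\mathbf E\|Ax\|^2$.

**One Spare Lag.** Take any scalar-output system and $k=m+1$. The online spurious pole tends to zero. The batch spurious pole converges in law to the Cauchy variable $\xi_1/\xi_0$, which is unstable with probability exactly $1/2$.

## Conclusion

When the first stage is rank deficient, online and batch IVR have different limits. The online algorithm recovers the order of a linear system and a stable model, although its spurious poles vanish slowly. The batch algorithm's chance of stability decays exponentially with the excess window length. Our online results concern least-squares learners. Our batch results concern scalar observations, with $T\to\infty$ at each fixed window, and we have not determined the sharp exponent of $\pi_q$.

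## Proofs of Theorems and Lemmas

### Proof of Theorem 2

Since $A_\infty M^*=N^*$, we have $y_t-A_\infty\hat x_t=v_t-A_\infty E_tz_t$. With sums over $t\le T$, put
$$S_T=\eta I+\sum\hat x_t\hat x_t^\top,\qquad B_T=\sum(v_t-A_\infty E_tz_t)\hat x_t^\top-\eta A_\infty,\qquad J_T=\frac P{\sqrt T}+\frac Q{\sqrt{\log T}}.$$
Note that $J_TM^*=M^*/\sqrt T$ and $\sqrt{\log T}\,J_T\to Q$.

Expand $\hat x_t=M^*z_t+E_tz_t$ in $J_TS_TJ_T$. By Lemma 1, the cross terms are almost surely $O(\sqrt{\log\log T/\log T})$, and
$$J_TS_TJ_T\to M^*\Sigma M^{*\top}+2Q\Omega Q\succ0 .$$
Thus $S_T$ is eventually invertible, and
$$(A_T-A_\infty)J_T^{-1}=B_TJ_T\,(J_TS_TJ_T)^{-1}. \tag{6}$$
The same expansion gives
$$B_TJ_T=\frac1{\sqrt T}\sum\big(v_tz_t^\top-A_\infty E_tz_tz_t^\top\big)M^{*\top}+(R'_T-A_\infty R_T-\eta A_\infty)J_T-2\log T\,A_\infty\Omega J_T .$$
The last term is $O(T^{-1/2}\log T)$ because $A_\infty\Omega Q=0$. By Lemma 1, $B_TJ_T$ is therefore $O_P(1)$, and almost surely $o(\sqrt{\log T})$. Multiplying Eqn. 6 on the right by $J_T$ gives almost sure convergence and both rates. The averages $\bar A_T$ have the same limit. □

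### Proof of Lemma 1

All $O(\cdot)$ bounds below hold almost surely, with random constants. Define
$$\ell_T=1+\sup_{0<s\le T}\frac{\|(U,V,W)(s)\|}{(sT)^{1/4}}.$$
By Brownian scaling and the laws of the iterated logarithm, $\ell_T$ is $O_P(1)$ and $O(\sqrt{\log\log T})$. Let
$$G(t)=\frac1t\int_0^t\frac{U(s)}s\,ds=\frac1t\int_0^t\log\frac ts\,dU(s),\qquad G'(t)=\frac1t\Big(\frac{U(t)}t-G(t)\Big).$$
Then $\|G(t)\|\le4\ell_TT^{1/4}t^{-3/4}$ for $t\le T$, and $\|G'(t)\|\le5\ell_tt^{-3/2}$.

For large $t$, Assumption A gives
$$M_t-M^*=\Big(\sum_{j\le t}u_jz_j^\top-\eta M^*\Big)\Big(\eta I+\sum_{j\le t}z_jz_j^\top\Big)^{-1}=\frac{U(t)}t+O(t^{-1/2-\gamma}).$$
Brownian motion oscillates by $O(\sqrt{\log t})$ on $[t,t+1]$. Average the last display, and use $E_{t+1}-E_t=(M_{t+1}-M^*-E_t)/(t+1)$. Uniformly for $s\in[t,t+1]$, we obtain
$$E_t=G(s)+O(t^{-1/2-\gamma}),\qquad E_{t+1}-E_t=G'(s)+O(t^{-3/2-\gamma}). \tag{7}$$

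Both $\sum v_tz_t^\top$ and $\sum\|E_t\|$ are $O(\ell_T\sqrt T)$. The partial sums of $z_tz_t^\top-\Sigma$ are $O(\ell_t\sqrt t)$, so summation by parts gives
$$\sum E_t(z_tz_t^\top-\Sigma)=O\Big(\ell_T^2+\sum\frac{\ell_t^2}t\Big),\qquad \sum E_t(z_tz_t^\top-\Sigma)E_t^\top=O\Big(\frac{\ell_T^3}{\sqrt T}+\sum\frac{\ell_t^3}{t^{3/2}}\Big)=O(1).$$
This proves the first sentence of the lemma.

Next, apply Eqn. 7 to the two sums in Eqn. 4, after summing the second by parts. The replacement errors are $O(\ell_tt^{-1-\gamma})$ and hence summable. Therefore
$$\sum E_tz_tz_t^\top E_t^\top=\int_1^TG\Sigma G^\top dt+O(1),\qquad \sum v_tz_t^\top E_t^\top=-\int_1^TVG'^\top dt+O(\ell_T^2).$$

In the time $\tau=\log t$, the process $(t^{-1/2}U,\,t^{-1/2}V,\,t^{1/2}G)$ is stationary and Gaussian. Its covariance at lag $h>0$ is $O((1+h)e^{-h/2})$, so it is ergodic. The two integrals become integrals over $\tau\in[0,\log T]$ of quadratic functions of this process. Their respective means are
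$$\mathbf E[G(1)\Sigma G(1)^\top]=\Omega\int_0^1\log^2s\,ds=2\Omega,$$
$$\mathbf E\big[V(1)(U(1)-G(1))^\top\big]=\mathbf E[V(1)U(1)^\top]\int_0^1(1+\log s)\,ds=0 .$$
The ergodic theorem gives the almost sure bounds on $R_T$ and $R'_T$. By Isserlis' formula, the integrands have exponentially decaying covariances. The integrals thus have variance $O(\log T)$, which gives the bounds in probability. □

### Proof of Lemma 3

For $j\ge1$ we have $\mathbf E[x_to_{t-j}^\top]=\mathcal O_kF^{j-1}K$. Hence $\mathbf E[p_tp'_s]=0$ whenever $s\le t$. The products are centered and geometrically mixing, with all moments finite, so their normalized sums have a joint Gaussian limit. By Isserlis' formula, its $(i,j)$ covariance is
$$\sum_{h\in\mathbb Z}\Big(\mathbf E[p_ip_{h+j}]\,\mathbf E[p'_0p'_h]+\mathbf E[p_ip'_h]\,\mathbf E[p_{h+j}p'_0]\Big).$$
In the second product, the first factor vanishes for $h\le0$ and the second for $h\ge0$. By Parseval's identity, what remains is the Fourier coefficient of $\varphi_p\varphi_{p'}$ at $i-j$. □

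### Proof of Corollary 4

Mixing gives the Brownian approximation in Assumption A. Let $0\ne\alpha\in\operatorname{range}Q$. Then $\alpha^\top\mathcal O_k=0$ and $\alpha^\top u_t=\alpha^\top x_t=p_t$. The spectral density of $o$ is at least $\operatorname{Cov}(\varepsilon_t)$, so $\varphi_p\varphi_{p'}>0$ almost everywhere for every $\beta\neq0$. By Lemma 3, $\alpha^\top U(1)\Sigma\beta$ has positive variance. Thus $\alpha^\top\Omega\alpha>0$, and Theorem 2 applies.

By Eqn. 3, $\operatorname{range}A_\infty=\operatorname{range}\mathcal O_{k+1}$, which has dimension $m$. Hence $\Phi(A_\infty)$ maps all of $\mathbb R^{kn}$ into $\operatorname{range}\mathcal O_k$, and on that subspace it acts as $F$. This gives the characteristic polynomial and eventual stability.

Finally, let $Fe=\mu e$ with $\mu$ simple and nonzero. Then $\mu$ is also simple for $\Phi(A_\infty)$, and Theorem 2 gives
$$\Phi(A_T)\mathcal O_ke=\mu\mathcal O_ke+O_P(T^{-1/2}).$$
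Multiply by the left eigenvector of $\Phi(A_T)$ for its eigenvalue nearest $\mu$. Suitably normalized, this vector converges, and its limit does not annihilate $\mathcal O_ke$. The rate follows. □

### Proof of Theorem 5

Constants $c,C>0$ depend only on $\kappa$ and may change between lines. Integrals on the unit circle use normalized arc length. Let $\mathcal P$ be the space of polynomials of degree below $q$, and let $\mathcal S$ be the set of stable monic real polynomials of degree $q$. Write $\lambda_1,\dots,\lambda_q$ for the roots of $b$ and $\Delta=\prod_{i<j}|\lambda_i-\lambda_j|$. We ignore the null set where roots are repeated, zero, or on the circle.

We use root coordinates, as in Chern and Vaaler (2001):
$$\int g\,db=\sum_{r+2s=q}\frac{2^s}{r!\,s!}\int g\,\Delta\,d\lambda . \tag{8}$$
The integral on the right runs over $r$ real roots and $s$ roots in the upper half-plane.

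**Step 1: the density.** Extend $L(\zeta^j)=\xi_j$, $j\in\mathbb Z$, to a complex-linear isometry on $L^2(f)$. Equation 5 says that $L$ vanishes on $b\mathcal P$. For a fixed $b$, let $L_b$ denote $L$ conditioned to vanish there. Equivalently, $L_b$ is $L$ composed with the orthogonal projection off $b\mathcal P$.

Let $D=D(b)$ be the Gram determinant of $b,\zeta b,\dots,\zeta^{q-1}b$ in $L^2(f)$. The coefficient matrix of these polynomials has a unit triangular minor, so the Cauchy–Binet formula gives $D\ge\kappa^{-q}$.

The Hankel matrix $\Xi_0=(\xi_{i+j})_{0\le i,j<q}$ is almost surely invertible. On that set, Eqn. 5 defines a bijection $(b,\xi_0,\dots,\xi_{q-1})\mapsto(\xi_0,\dots,\xi_{2q-1})$ with Jacobian $|\det\Xi_0|$. For fixed $b$, replacing $\xi_q,\dots,\xi_{2q-1}$ by $L(b),\dots,L(\zeta^{q-1}b)$ has Jacobian one. So $b$ has density
$$\rho(b)=(2\pi)^{-q/2}D^{-1/2}\,\mathbf E\big[\,|\det\Xi_0|\ \big|\ L(b\mathcal P)=0\big].$$

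Put $g_i=b/(\zeta-\lambda_i)$. The coefficient matrix of the $g_i$, multiplied by the Vandermonde matrix, is $\operatorname{diag}(b'(\lambda_i))$. Since $\prod_i|b'(\lambda_i)|=\Delta^2$, its determinant has modulus $\Delta$. In this basis the bilinear form $L_b(g_ig_j)$ is diagonal, with entries $b'(\lambda_i)L_b(g_i)$. Under the conditioning, therefore,
$$|\det\Xi_0|=X:=\prod_i|X_i|,\quad X_i=L_b(g_i),\qquad\text{and}\qquad \rho(b)=(2\pi)^{-q/2}D^{-1/2}\,\mathbf EX. \tag{9}$$

Reversing $(\xi_0,\dots,\xi_{2q-1})$ preserves its law and inverts the roots of $b$ (see Bessis and Perotti 2009 for this inversion). Hence $q/2$ roots lie outside the circle on average, and $\pi_q\le1/2$.

**Step 2: moments.** We claim that
$$\mathbf EX^{5/2}\le(Cq)^{5q/4},\qquad \mathbf EX^{-1/2}\le C^q(D/\Delta^2)^{1/4}. \tag{10}$$
Hadamard's inequality gives $X\le\|(\xi_0,\dots,\xi_{2q-1})\|^q$. The conditioned vector is centered Gaussian with covariance at most $\kappa I$, which proves the first bound.

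For the second, the Gram determinant of $g_1,\dots,g_q,b,\dots,\zeta^{q-1}b$ is at least $\kappa^{-2q}\Delta^2$. Taking a Schur complement,
$$\det\big(\mathbf EX_i\overline{X_j}\big)\ge\kappa^{-2q}\Delta^2/D.$$
Replace each conjugate pair $(X_i,\overline{X_i})$ by $\sqrt2(\operatorname{Re}X_i,\operatorname{Im}X_i)$. This unitary change produces a real Gaussian vector $(Z_i)$ with the same covariance determinant, and $X\ge\prod_i|Z_i|$. Let $\sigma_i^2$ be the variance of $Z_i$ given its predecessors. The conditional mean of $|Z_i|^{-1/2}$ is at most $C\sigma_i^{-1/2}$, and $\prod_i\sigma_i^2$ is the covariance determinant. Successive conditioning proves the claim.

**Step 3: reflecting roots.** For $b\in\mathcal S$, define
$$Y_i=L_b\Big(\frac{\zeta^qb}{1-\bar\lambda_i\zeta}\Big),\qquad Y=\prod_i|Y_i|.$$
The map $b(\zeta)g(\zeta)\mapsto b(\zeta)\zeta^{q-1}g(1/\zeta)$ is an isometry of $L^2(f)$. It preserves real Fourier coefficients and the space $b\mathcal P$, and it sends $g_i$ to $\zeta^qb/(1-\lambda_i\zeta)$. The roots are closed under conjugation, so $Y$ has the same law as $X$.

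Let $I$ index a set of roots closed under conjugation, and put $\mu_I=\prod_{i\in I}|\lambda_i|$. Let $b_I$ be the monic polynomial obtained by replacing these roots with $1/\bar\lambda_i$.

The function $b/(\mu_Ib_I)$ has real Fourier coefficients and modulus one on the circle. Multiplication by it preserves the law of $L$ and maps $b_I\mathcal P$ onto $b\mathcal P$. Consequently $D(b_I)=\mu_I^{-2q}D$, and the process $g\mapsto L_{b_I}(b_Ig)$ has the law of $g\mapsto L_b(bg)/\mu_I$. These two scalings cancel in Eqn. 9. Also,
$$\frac1{\zeta-1/\bar\lambda}\equiv-\frac{\bar\lambda^{q+1}\zeta^q}{1-\bar\lambda\zeta}\pmod{\mathcal P}.$$
It follows that
$$\rho(b_I)=(2\pi)^{-q/2}D^{-1/2}\,\mu_I^{q+1}\,\mathbf E\prod_{i\in I}|Y_i|\prod_{i\notin I}|X_i| .$$

In root coordinates, the reflection has Jacobian $\mu_I^{-2}$. Since $|1-\bar\lambda_i\lambda_j|\ge|\lambda_i-\lambda_j|$ in the disc, we have $\Delta(b_I)\ge\mu_I^{-(q-1)}\Delta(b)$. Almost every monic real polynomial equals $b_I$ for exactly one stable $b$ and one set of its roots. Substituting into $\int\rho\,db=1$ by means of Eqn. 8 gives
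$$\int_{\mathcal S}(2\pi)^{-q/2}D^{-1/2}\,\mathbf E\Big[X\sum_I\prod_{i\in I}\frac{|Y_i|}{|X_i|}\Big]db\le1. \tag{11}$$

**Step 4: the upper bound on $\pi_q$.** The roots form $N\ge q/2$ conjugation classes. The sum in Eqn. 11 factors over these classes as $\prod_{j\le N}(1+t_j)$, where $\prod_jt_j=Y/X$. Fix $\epsilon\in(0,1)$ and consider two cases.

- If $Y\ge\epsilon^qX$, convexity of $\log(1+e^t)$ shows that the sum is at least $(1+\epsilon^{q/N})^N\ge(1+\epsilon^2)^{q/2}$.
- If $Y<\epsilon^qX$, then $X\le\epsilon^{q/4}X^{5/4}Y^{-1/4}$.

Split $\pi_q=\int_{\mathcal S}\rho\,db$ accordingly. Apply Eqn. 11 in the first case. In the second, apply Cauchy–Schwarz, Eqn. 10, the equality in law of $X$ and $Y$, and $D\ge\kappa^{-q}$. We get
$$\pi_q\le(1+\epsilon^2)^{-q/2}+\epsilon^{q/4}C^qq^{5q/8}\int_{\mathcal S}\Delta^{-1/4}db. \tag{12}$$

To bound the integral, let $\omega(\lambda)=\min\{q,1/(1-|\lambda|)\}$. Multiply the column of $j$th powers in the Vandermonde matrix by $j+1$. Hadamard's inequality then gives
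$$q!\,\Delta\le\prod_i\Big(\sum_{j<q}(j+1)^2|\lambda_i|^{2j}\Big)^{1/2}\le C^q\prod_i\omega(\lambda_i)^{3/2}.$$
Hence $\Delta^{3/4}\le C^qq^{-3q/4}\prod_i\omega(\lambda_i)^{9/8}$. In Eqn. 8, a real root contributes $\int_{-1}^1\omega^{9/8}\le Cq^{1/8}$, and a conjugate pair contributes $\int_{|\lambda|<1}\omega^{9/4}\le Cq^{5/4}$. Since $1/(r!\,s!)\le e^{2q}q^{-r-s}$ and $s\le q/2$,
$$\int_{\mathcal S}\Delta^{-1/4}db\le C^q\sum_{r+2s=q}q^{-3q/4-7r/8+s/4}\le C^qq^{-5q/8}.$$
The second term of Eqn. 12 is thus at most $(C\epsilon^{1/4})^q$. A small fixed $\epsilon$ gives $\pi_q\le2e^{-cq}$. Together with $\pi_q\le1/2$, this gives $\pi_q\le e^{-cq}$ for a smaller $c$.

**Step 5: the larger disc.** Put $\xi'_j=(1+\delta/q)^{-j}\xi_j$ for $0\le j<2q$. This divides every root by $1+\delta/q$. The covariance matrices $\Gamma$ of $\xi$ and $\Gamma'$ of $\xi'$ satisfy $\|\Gamma'-\Gamma\|\le4\delta\kappa$. So $(1-\nu)\Gamma\preceq\Gamma'\preceq(1+\nu)\Gamma$ with $\nu=4\delta\kappa^2$.

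For $\nu<1$, the density of $\xi'$ is therefore at most $\big(\frac{1+\nu}{1-\nu}\big)^q$ times that of $\sqrt{1+\nu}\,\xi$. Multiplying $\xi$ by a scalar does not change $b$. Hence all roots have modulus at most $1+\delta/q$ with probability at most $\big(\frac{1+\nu}{1-\nu}\big)^q\pi_q$. A small fixed $\delta$ gives the stated upper bound.

**Step 6: the lower bound.** Jensen's inequality gives $\mathbf EX\ge(\mathbf EX^{-1/2})^{-2}$. By Eqns. 9 and 10, $\rho(b)\ge c^q\Delta/D$.

Take $b=\zeta^q-\frac12+g$, where $g\in\mathcal P$ is real and $\|g\|_\infty\le1/10$ on the circle. Rouché's theorem shows that $b$ is stable. Each root satisfies $|\lambda|^q\ge0.4$, so Bernstein's inequality gives $|b'(\lambda)|\ge0.3q$. Thus $\Delta\ge(0.3q)^{q/2}$. Also $D\le(4\kappa)^q$, and so $\rho(b)\ge c^qq^{q/2}$.

It remains to show that these $g$ fill volume at least $c^qq^{-q/2}$. We use a standard argument (Gluskin 1989). Give $g$ independent $\mathcal N(0,1/q)$ coefficients, whose joint density is at most $q^{q/2}$. Šidák's inequality (1967) says that a centered Gaussian vector lies in an intersection of symmetric slabs with probability at least the product of their probabilities. So with probability at least $c^q$, we have $|\operatorname{Re}g|,|\operatorname{Im}g|\le1$ at all $8q$-th roots of unity. On that event, Bernstein's inequality gives $\|g\|_\infty\le\sqrt2/(1-\pi/8)<3$. Scaling by $1/30$ proves the volume bound, and $\pi_q\ge e^{-Cq}$ follows. □

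### Proof of Theorem 6

Write $a(\zeta)=\sum_ia_i\zeta^i$, and set
$$p_t=\sum_ia_io_{t+i},\qquad p'_t=\sum_ia_io_{t-1-i}.$$
Since $a(F)=0$, the variable $p_t$ is uncorrelated with $o_s$ for $s<t$, and $p'_t$ is uncorrelated with $o_s$ for $s\ge t$. Both have spectral density $|a|^2\varphi$. Its square $f$ is bounded above and away from zero, and does not depend on $k$.

Change coordinates invertibly to
$$\tilde x_t=(o_t,\dots,o_{t+m-1},p_t,\dots,p_{t+q-1}),\qquad \tilde z_t=(o_{t-1},\dots,o_{t-m},p'_t,\dots,p'_{t-q+1}).$$
The eigenvalues of $\hat\Phi_T$ are the values of $\zeta$ at which the pencil $\frac1T\sum_{t\le T}(\tilde x_{t+1}-\zeta\tilde x_t)\tilde z_t^\top$ is singular. The mean of this pencil vanishes outside its upper left $m\times m$ block.

Multiply the last $q$ rows by $\sqrt T$, which leaves the eigenvalues unchanged. By the Brownian approximation and Lemma 3, the coefficients of the rescaled pencil converge jointly in law to those of
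$$\begin{pmatrix}\mathcal O_m(F-\zeta I)\mathcal C_m&0\\ *&\Xi_1-\zeta\Xi_0\end{pmatrix},\qquad \Xi_l=(\xi_{i+j+l})_{0\le i,j<q}.$$
The coefficient of $\zeta$ is almost surely invertible. By Eqn. 5, $\Xi_1\Xi_0^{-1}$ is the companion matrix of $b$. The continuous mapping theorem gives the limit $ab$. This polynomial almost surely has no root on the unit circle, so claims 1 and 2 follow from Theorem 5.

For claim 3, the Brownian approximation writes the rescaled coefficients, almost surely, as a constant plus $B(T)/\sqrt T+o(1)$, where $B$ is a Brownian motion. The process $e^{-\tau/2}B(e^\tau)$ is stationary and ergodic. Hence the empirical distribution of these coefficients over $T\le N$, with weights proportional to $1/T$, converges weakly almost surely to the same limit law. The boundary of the stability event has probability zero under that law, which proves the claim. □
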